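# The Approximability of Multiple Resolution Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract** The quality function $MQ_\lambda$ $(-1\le\lambda\le 1/2)$ counteracts the resolution limit of modularity by dividing the contribution of each module by the $\lambda$-th power of its number of links. We study how well it can be maximized in randomized polynomial time, for fixed rational $\lambda$. We consider simple networks with $n$ nodes, $L$ links, no isolated nodes and maximum degree at most $\sqrt L/4$. There are three regimes. For $\lambda\le0$ the optimum can be approximated within $O(\log n)$, and some power of $\log n$ is necessary unless NP has randomized quasi-polynomial algorithms. For $0<\lambda<1/2$ it can be approximated within $O(n^{2\lambda(1-2\lambda)}\log n)$, and some power of $n$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At $\lambda=1/2$ a factor of 11 is achievable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $2\lambda(1-2\lambda)$ is optimal for $1/4\le\lambda<1/2$, and on a class of weighted networks it is optimal for all $0<\lambda<1/2$.

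**Keywords** Complex network; Community structure; Modularity; Multiple resolution; Hardness of approximation

## 1 Introduction

Communities in a network are often found by maximizing a quality function over partitions. The best known such function is the modularity of Newman and Girvan [17]. Its maximizer can merge small, well separated communities [11], and several families with a tunable resolution have been designed in response [1, 19].

Xu, Wang, Zhang and Zhang [20] proposed the family $MQ_\lambda$, which equals modularity at $\lambda=0$. Negative parameters favor coarse partitions and positive parameters favor fine ones. They showed that at $\lambda=1/2$ nothing is gained by merging two communities in the weak sense of Radicchi et al. [18]. Such guarantees describe the global optimum, whereas the partitions reported in [20] come from simulated annealing. This leaves a basic question: at which resolutions can an efficient algorithm come close to the optimum?

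The earlier results that we know of concern $\lambda=0$. Maximizing modularity is NP-hard [6]. DasGupta and Desai [8] excluded approximation within some constant factor close to 1, and gave logarithmic guarantees under restrictions on the degrees. Dinh, Li and Thai [10] showed that on arbitrary weighted networks it is NP-hard even to decide whether the maximum is positive. Some restriction on the network is therefore needed before a multiplicative guarantee is possible.

In this paper we consider simple networks without isolated nodes whose maximum degree is at most $\sqrt L/4$. Up to the constant, this is the usual structural cutoff [5], under which the null model of modularity assigns a probability below one to every pair of nodes. Our results on these networks are as follows, where $c>0$ is a constant and $\varepsilon>0$ is arbitrary.

| Parameter | Factor achieved | Factor excluded |
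|---|---|---|
| $-1\le\lambda\le0$ | $O(\log n)$ | $(\log n)^{c}$ |
| $0<\lambda<1/4$ | $O(n^{2\lambda(1-2\lambda)}\log n)$ | $n^{\lambda-\varepsilon}$ |
| $1/4\le\lambda<1/2$ | $O(n^{2\lambda(1-2\lambda)}\log n)$ | $n^{2\lambda(1-2\lambda)-\varepsilon}$ |
| $\lambda=1/2$ | $11$ | none proved |

The first lower bound assumes that NP has no randomized quasi-polynomial algorithms. The other two assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The difficulty is thus not monotone in the resolution. It jumps from logarithmic to polynomial as soon as $\lambda$ is positive, peaks at $n^{1/4}$ when $\lambda=1/4$, and falls to a constant at $\lambda=1/2$.

Section 2 fixes the notation and Section 3 gives the algorithms. In Section 4 we construct artificial networks that prove the lower bounds, including versions for sparse and for weighted networks. Section 5 compares the results with related work.

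## 2 Multiple resolution modularity

Let the network have node set $V$, adjacency matrix $A$, degrees $d_v$ and maximum degree $D$. For $S\subseteq V$, let $l(S)$ be the number of links inside $S$ and let $d(S)$ be the total degree of $S$. The *excess* of $S$ is

$$q(S)=l(S)-\frac{d(S)^2}{4L}.$$

It is convenient to multiply the function of [20] by $L$. For a partition $\mathcal P$ we write

$$F_\lambda(\mathcal P)=L\cdot MQ_\lambda(\mathcal P)=\sum_{S\in\mathcal P}\frac{q(S)}{l(S)^\lambda},\qquad F_\lambda^*=\max_{\mathcal P}F_\lambda(\mathcal P). \tag{2.1}$$

A module without links contributes $0$ if $\lambda<0$, contributes $q(S)$ if $\lambda=0$, and contributes $-\infty$ if $\lambda>0$.

The modularity matrix $B=A-dd^{T}/(2L)$ has zero row sums. Hence, if $x\in\{\pm1\}^V$ equals $1$ exactly on $S$,

$$\mathbf 1_S^TB\mathbf 1_S=2q(S),\qquad x^TBx=8q(S),\qquad q(S)=q(V\setminus S). \tag{2.2}$$

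We call a network *admissible* if it is simple, has no isolated node and satisfies $D\le\sqrt L/4$. Lemma 1 will show that $F_\lambda^*>0$ on such networks. A *$\rho$-approximation* is a randomized polynomial-time algorithm that returns, with probability at least $2/3$, a solution worth at least $1/\rho$ times the optimum. The parameter $\lambda$ is a fixed rational number. We write $f\asymp g$ if $f/g$ lies between two positive constants.

We use four known results. In two of them, MaxQP is the problem of maximizing $x^TMx$ over $x\in\{\pm1\}^m$, for a symmetric matrix $M$ with zero diagonal.

**(R1)** (Lenstra, Shmoys and Tardos [15].) Let each of a set of jobs have size at most $D$ and a list of permitted machines. Suppose the jobs can be split among permitted machines so that every load is at most $D$. Then an unsplit assignment to permitted machines with loads at most $2D$ can be found in polynomial time.

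**(R2)** (Charikar and Wirth [7].) MaxQP has an $O(\log m)$-approximation.

**(R3)** (Arora et al. [2].) For some $c_0>0$, approximating MaxQP within $(\log m)^{c_0}$ is NP-hard under quasi-polynomial-time reductions.

**(R4)** (Motzkin and Straus [16].) If a graph $H$ has adjacency matrix $A_H$ and clique number $\omega$, then $x^TA_Hx\le(1-1/\omega)(\sum_ix_i)^2$ for all $x\ge0$.

A quadratic form with zero diagonal is affine in each variable. So any vector in $[-1,1]^m$ can be rounded, one coordinate at a time, to a sign vector of at least the same value.

## 3 Theoretical results

We compare $F_\lambda^*$ with two quantities that do not depend on $\lambda$:

$$E^*=\max_{\mathcal P}\sum_{S\in\mathcal P}\max\{q(S),0\},\qquad W^*=\max_{\mathcal P}\sum_{S\in\mathcal P}\sqrt{l(S)}.$$

The second is nearly attained by very small modules.

**Lemma 1.** *In an admissible network one can find in polynomial time a partition $\mathcal P_0$ such that*

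$$\sum_{S\in\mathcal P_0}q(S)\ge3D\qquad\text{and}\qquad F_\lambda(\mathcal P_0)\ge\frac{W^*}{11}\quad\text{for all }\lambda\le\tfrac12. \tag{3.1}$$

*Each of its modules is spanned by a star and has total degree at most $5D$.*

*Proof.* First we bound $W^*$. Let each node $u$ choose a neighbor $\pi(u)$ as its parent, and let $t_v$ be the number of children of $v$. While some $u$ has a neighbor $v$ with $t_v\le t_{\pi(u)}-2$, make $v$ the parent of $u$. This is the usual balancing step for semi-matchings [12]. Each step decreases $\sum_vt_v^2$, so after at most $n^2$ steps

$$t_{\pi(u)}\le t_v+1\quad\text{whenever }u\text{ and }v\text{ are adjacent}. \tag{3.2}$$

Fix these values of $t_v$, and put

$$z_u=\frac1{t_{\pi(u)}},\qquad y_u=\sqrt{t_u}+\sqrt{z_u},\qquad Z=\sum_u\sqrt{z_u}=\sum_v\sqrt{t_v}.$$

Consider a link $uv$. If $t_v\ge1$, then (3.2) gives $y_uy_v\ge\sqrt{t_v/(t_v+1)}\ge1/2$, and the case $t_u\ge1$ is symmetric. If $t_u=t_v=0$, then (3.2) gives $z_u=z_v=1$, so $y_uy_v=1$. Therefore $l(S)\le(\sum_{u\in S}y_u)^2$ for every $S$, and

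$$W^*\le\sum_uy_u=2Z. \tag{3.3}$$

Next we control the degrees of the children. Call $u$ *light* if $d_u\le Dz_u$, and *heavy* otherwise. Light nodes keep their parents. The light children of any node have total $z$-value at most $1$, and hence total degree at most $D$.

Regard each heavy node $u$ as a job of size $d_u$, whose permitted machines are its neighbors. Splitting every job equally puts load at most $d_v\le D$ on $v$. By (R1) the heavy nodes can be given new parents so that the heavy children of any node have total degree at most $2D$. Their total $z$-value is then at most $2$. Altogether, the children of any node now have total degree at most $3D$ and total $z$-value at most $3$.

Finally we form the modules. The links from nodes to their parents cover $V$. Delete links from this set as long as it remains a cover. What is left is a disjoint union of stars, each with at least one link. Let $\mathcal P_0$ consist of their node sets.

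A module $S$ contains only its center, some children of the center, and possibly the parent of the center. So $d(S)\le5D$ and $\sum_{u\in S}z_u\le5$. Since $l(S)\ge|S|-1\ge|S|/2$, the Cauchy–Schwarz inequality gives

$$\sum_{u\in S}\sqrt{z_u}\le\sqrt{5|S|}\le\sqrt{10\,l(S)}.$$

Admissibility gives $q(S)\ge l(S)-25/64\ge0.6\,l(S)$. With (3.3) we obtain, for $\lambda\le1/2$,

$$F_\lambda(\mathcal P_0)\ge0.6\sum_{S\in\mathcal P_0}\sqrt{l(S)}\ge\frac{0.6\,Z}{\sqrt{10}}\ge\frac{W^*}{11}.$$

There are at least $2L/(5D)\ge32D/5$ modules, each of excess at least $0.6$. This proves the first inequality in (3.1). □

The quantity $E^*$ is nearly attained by two modules. Passing to two modules and maximizing a quadratic form follows [8]. The obstacle is the negative diagonal of $B$, which Lemma 1 allows us to absorb.

**Lemma 2.** *In an admissible network one can find in randomized polynomial time a set $T$ with $q(T)>0$ and $E^*\le O(\log n)\,q(T)$.*

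*Proof.* Give the modules of $\mathcal P_0$ independent uniform signs, and let $x$ be the resulting vector. By (2.2) and (3.1), the mean of $x^TBx$ is at least $6D$. Fixing the signs by conditional expectations, we find $T_1$ with $q(T_1)\ge3D/4$.

Let $B^\circ$ be $B$ with its diagonal replaced by zero. Take disjoint sets $S_i$ whose excesses sum to $E^*$, and let $\xi=\sum_i\epsilon_i\mathbf 1_{S_i}$ with independent uniform signs $\epsilon_i$. The diagonal of $B$ is negative, so

$$\mathbb E\,\xi^TB^\circ\xi\ge\mathbb E\,\xi^TB\xi=2E^*.$$

By rounding, the MaxQP optimum of $B^\circ$ is at least $2E^*$. Apply (R2) to $B^\circ$, and let $T_2$ be the set on which the returned vector $x$ equals $1$. Then

$$\frac{2E^*}{O(\log n)}\le x^TB^\circ x=8q(T_2)+\sum_v\frac{d_v^2}{2L}\le8q(T_2)+D\le8q(T_2)+2q(T_1).$$

Take for $T$ whichever of $T_1,T_2$ has the larger excess. □

**Theorem 3.** *On admissible networks, the maximization of $MQ_\lambda$ has*

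1. *an $O(\log n)$-approximation for $-1\le\lambda\le0$;*
2. *an $O\big((L^\lambda\log n)^{1-2\lambda}\big)$-approximation, and hence an $O(n^{2\lambda(1-2\lambda)}\log n)$-approximation, for $0<\lambda<1/2$;*
3. *a deterministic $11$-approximation for $\lambda=1/2$.*

*Proof.* Let $T$ be any set of positive excess. By (2.2), $V\setminus T$ has the same excess, so both sets contain links. One of them has total degree at least $L$, and therefore between $L/4$ and $L$ internal links. Thus

$$F_\lambda(\{T,V\setminus T\})\ge\tfrac14\,q(T)L^{-\lambda}\qquad(-1\le\lambda\le\tfrac12). \tag{3.4}$$

To bound $F_\lambda^*$ from above, we need only count modules with $0<q(S)\le l(S)$.

For $\lambda\le0$ we have $F_\lambda^*\le E^*L^{-\lambda}$, so Lemma 2 and (3.4) give part 1. For $\lambda=1/2$ we have $F_\lambda^*\le W^*$, so Lemma 1 gives part 3.

For $0<\lambda<1/2$, write

$$\frac{q(S)}{l(S)^\lambda}=q(S)^{1-2\lambda}\left(\frac{q(S)}{\sqrt{l(S)}}\right)^{2\lambda}.$$

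Hölder's inequality gives $F_\lambda^*\le(E^*)^{1-2\lambda}(W^*)^{2\lambda}$. Return the better of $\mathcal P_0$ and the bipartition given by Lemma 2, and let $F$ be its value. Then $E^*\le O(L^\lambda\log n)F$ and $W^*\le11F$. Substituting these bounds and using $L\le n^2$ proves part 2. □

## 4 Artificial networks and lower bounds

The algorithm of Theorem 3 looks only at stars and at bipartitions. We now construct networks in which everything between these two scales is computationally hidden.

### 4.1 The construction

Let $M$ be a symmetric $m\times m$ matrix with entries in $[-1,1]$. Take $b$ disjoint *blocks*, each made of $m$ *cells* of $t$ nodes. A block has $k=mt$ nodes, and there are $n=bk$ nodes in all.

Put $K_{uv}=M_{ij}$ if $u$ and $v$ lie in cells $i$ and $j$ of the same block, including the case $u=v$. Put $K_{uv}=0$ if they lie in different blocks. Write $K(S)=\mathbf 1_S^TK\mathbf 1_S$, and let $r=\max_u|\sum_vK_{uv}|$, so that $r\le k$.

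Join each pair of distinct nodes independently with probability $p(1+K_{uv})$. The null model then cancels the background density $p$ and leaves the signed matrix $K$.

**Lemma 4.** *Suppose $p\le1/40$, $pn/\log n\to\infty$ and $r=o(n)$. With probability $1-o(1)$ the network is admissible and, uniformly over all nonempty sets $S$ with $s=|S|$,*

$$\frac{d(S)^2}{4L}\asymp ps^2, \tag{4.1}$$

$$2q(S)=pK(S)+O\Big(\sqrt{ps^3\log n}+s\log n+\frac{ps^2r}{n}\Big). \tag{4.2}$$

The proof is a standard concentration argument and is given in Appendix A.

### 4.2 Positive parameters

**Theorem 5.** *Fix rationals $0<\lambda<1/2$ and $\lambda/(1-\lambda)<\gamma\le1$, and put*

$$\sigma=\min\{\gamma-\lambda(1+\gamma),\ \gamma/2\}>0.$$

*Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the maximization of $MQ_\lambda$ has no $n^{2\lambda\sigma-\varepsilon}$-approximation on admissible networks in which every degree is $\Theta(n^\gamma)$.*

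*Proof.* We reduce from the NP-complete problem of deciding whether a graph $H$ on $m$ vertices has a clique of size $w$, where $2\le w<m$. Let $J$ be the all-ones matrix, and put

$$M=A_H-\Big(1-\frac1{w-1}\Big)J.$$

This matrix comes from the copositive formulation of the clique number [9]. If $H$ has no $w$-clique, then (R4) gives $x^TMx\le0$ for all $x\ge0$. If $C$ is a $w$-clique, then $\mathbf 1_C^TM\mathbf 1_C=w/(w-1)>1$.

Let $N=m^a$ for a large integer constant $a$. Apply the construction with

$$b=\lceil N^\sigma\rceil,\qquad t=\lceil N^{1-\sigma}/m\rceil,$$

and with a rational $p\le1/40$ such that $p\asymp n^{\gamma-1}$. Then $n\asymp N$, $b\asymp n^\sigma$, and

$$pk\asymp n^{\gamma-\sigma}\asymp\max\{(pn^2)^\lambda,\ \sqrt{pn}\}. \tag{4.3}$$

We choose $a$ so large that

$$m^3\log n=o\big(\min\{b^{2\lambda},\ \sqrt{pk},\ n^{\varepsilon/2}\}\big). \tag{4.4}$$

Assume that the conclusions of Lemma 4 hold. Put $U=pk/(pn^2)^\lambda$. By (4.3), $U=\Omega(1)$.

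*Suppose that $H$ has no $w$-clique.* Then $K(S)\le0$ for every $S$, since $K(S)$ is a sum over blocks of terms $x^TMx$ with $x\ge0$.

Let $S$ have positive excess and $s$ nodes. By (4.1), $l(S)=\Omega(\max\{1,ps^2\})$. So (4.2) gives

$$\frac{q(S)}{s\,l(S)^\lambda}=O\left(\frac{\sqrt{ps}}{\max\{1,ps^2\}^\lambda}\sqrt{\log n}+\log n+\frac{psk/n}{(ps^2)^\lambda}\right). \tag{4.5}$$

The last term increases with $s$ and equals $U$ at $s=n$.

The first fraction is at most $1$ for $s\le1/p$. On the interval $1/p\le s\le n$ it is a constant multiple of a power of $s$, so it is largest at an endpoint. Its value at $s=n$ is $O(U)$ by (4.3).

Hence (4.5) is $O(U\log n)$. Summing over the modules of any partition gives

$$F_\lambda^*=O(nU\log n). \tag{4.6}$$

*Suppose that $H$ has a $w$-clique $C$.* In block $j$, let $S_j$ be the union of the cells indexed by $C$. Let $R$ be the set of all remaining nodes. We evaluate the partition $\{S_1,\dots,S_b,R\}$.

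We have $t^2\le K(S_j)\le k^2$. By (4.4), the error term in (4.2) for $S_j$ is

$$pk^2\cdot O\left(\sqrt{\frac{\log n}{pk}}+\frac{\log n}{pk}+\frac1b\right)=o(pk^2/m^2)=o(pt^2).$$

Thus $pt^2/3\le q(S_j)=O(pk^2)$, and (4.1) gives $l(S_j)=O(pk^2)$. Together these modules contribute

$$\Omega\left(\frac{b\,pt^2}{(pk^2)^\lambda}\right)=\Omega\left(\frac{nU\,b^{2\lambda}}{m^2}\right). \tag{4.7}$$

For the last module, $|K(R)|\le nk$. So (4.2) and (4.3) give $|q(R)|=O(npk\log n)$. Since $w<m$, we have $|R|\ge n/m$, and therefore $d(R)^2/(4L)=\Omega(pn^2/m^2)$. By (4.4) this dominates $|q(R)|$, so $l(R)=\Omega(pn^2/m^2)$.

The contribution of $R$ is therefore $O(mnU\log n)$ in absolute value. By (4.4) this is negligible compared with (4.7), so (4.7) is a lower bound for $F_\lambda^*$.

Now run an $n^{2\lambda\sigma-\varepsilon}$-approximation on the network. If $H$ has a $w$-clique, then with probability at least $2/3-o(1)$ it returns a value $\Omega(nUn^\varepsilon/m^2)$, which exceeds $nUn^{\varepsilon/2}$ for large $m$. Otherwise, by (4.6), with probability $1-o(1)$ no such value exists. This places the clique problem in BPP. □

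Taking $\gamma=1$ gives $\sigma=\min\{1-2\lambda,1/2\}$, and we obtain the following.

**Corollary 6.** *Let $\varepsilon>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On admissible networks there is no $n^{\lambda-\varepsilon}$-approximation for $0<\lambda<1/4$, and no $n^{2\lambda(1-2\lambda)-\varepsilon}$-approximation for $1/4\le\lambda<1/2$. In the second range the exponent of Theorem 3 is optimal.*

The loss below $\lambda=1/4$ comes from the square-root term in (4.2), which is sampling noise. Weights remove it. In a weighted network, $l$, $d$, $L$ and $D$ are defined by summing weights. We call such a network *normalized* if its weights lie in $[0,1]$, its links of weight $1$ contain a perfect matching, and $D\le\sqrt L/4$.

**Theorem 7.** *Let $0<\lambda<1/2$ and $\varepsilon>0$. On normalized weighted networks, the maximization of $MQ_\lambda$ has an $O(n^{2\lambda(1-2\lambda)}\log n)$-approximation, and it is NP-hard to approximate within $n^{2\lambda(1-2\lambda)-\varepsilon}$.*

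*Proof.* Let $\mathcal P_0$ consist of the pairs of a perfect matching of weight-one links. Each pair has $l=1$ and $q\ge15/16$. Also $n\ge2L/D\ge32D$, and $W^*\le n/\sqrt2$ because $l(S)\le|S|^2/2$. So (3.1) holds. The proofs of Lemma 2 and of part 2 of Theorem 3 now apply unchanged.

For the lower bound, follow the proof of Theorem 5 with $p=1/40$, $\sigma=1-2\lambda$ and $t$ rounded up to an even number. Instead of sampling links, give each pair $uv$ the weight $p(1+K_{uv})$. Then raise the weights on one perfect matching to $1$.

Every degree is $pn+O(k)$, so the network is normalized and (4.1) holds. Since $2l(S)=ps^2+pK(S)+O(s)$, equation (4.2) is replaced by

$$2q(S)=pK(S)+O(s+s^2k/n).$$

Here $pk\asymp n^{2\lambda}$, so $U\asymp1$. The bound $\sqrt{pn}=O(pk)$ in (4.3) was used only for the square-root term, which is now absent. Positive excess still implies $l(S)=\Omega(s^2)$. Thus (4.6), (4.7) and the estimate for $R$ hold as before, and the reduction is deterministic. □

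### 4.3 Nonpositive parameters

**Theorem 8.** *There is $c>0$ such that, for $-1\le\lambda\le0$, the maximization of $MQ_\lambda$ on admissible networks has no $(\log n)^c$-approximation, unless NP has randomized quasi-polynomial algorithms. In particular, this holds for ordinary modularity.*

*Proof.* Let $M_0$ be a nonzero $h\times h$ instance of MaxQP, scaled so that its largest entry in absolute value is $1$. Its optimum $\mathrm{OPT}$ is at least $2$: give that entry a positive contribution and choose all other signs at random.

Apply the construction with

$$M=\begin{pmatrix}M_0&-M_0\\-M_0&M_0\end{pmatrix},\qquad b=1,\qquad t=h^4,\qquad p=1/40.$$

Then $n=2h^5$ and $r=0$. Name the cells $(i,+)$ and $(i,-)$. For a set $S$, let $\xi_S(i)$ be its number of nodes in $(i,+)$ minus its number in $(i,-)$, divided by $2t$. By (4.2),

$$q(S)=2pt^2\,\xi_S^TM_0\xi_S+O(|S|^{3/2}\log n). \tag{4.8}$$

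Over any family of disjoint sets, these errors sum to $O(n^{3/2}\log n)=O(t^2h^{-1/2}\log h)$.

An optimal sign vector selects one cell for each $i$. The union $T$ of these cells has $q(T)=\Omega(t^2\,\mathrm{OPT})$. By (3.4), $F_\lambda^*=\Omega(t^2\,\mathrm{OPT}\,L^{-\lambda})$.

Suppose a $\rho$-approximation with $\rho=(\log n)^c$ returns a partition, and let $\mathcal S$ be the family of its modules of positive excess. Since $l(S)^{-\lambda}\le L^{-\lambda}$, we get $\sum_{S\in\mathcal S}q(S)=\Omega(t^2\,\mathrm{OPT}/\rho)$. The errors in (4.8) are of smaller order, so

$$\sum_{S\in\mathcal S}\xi_S^TM_0\xi_S=\Omega(\mathrm{OPT}/\rho).$$

For any signs $\epsilon_S$, the vector $\xi=\sum_{S\in\mathcal S}\epsilon_S\xi_S$ lies in $[-1,1]^h$. For independent uniform signs, the mean of $\xi^TM_0\xi$ equals the sum above. Fix the signs by conditional expectations and round $\xi$ to a sign vector. This approximates MaxQP within $O((\log h)^c)$. For $c=c_0/2$, the theorem follows from (R3). □

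## 5 Discussion

The closest analogue of $MQ_\lambda$ in the approximation literature is the problem of finding one set that maximizes $l(S)/|S|^\alpha$, where $1<\alpha<2$. Kawase and Miyauchi [13] approximate it within $2n^{(\alpha-1)(2-\alpha)}$ by taking the better of a very small solution and a global one. Part 2 of Theorem 3 rests on the same idea. For the related densest $k$-subgraph problem, the factor $n^{1/4+\varepsilon}$ is achievable [4]. We know of no polynomial-factor NP-hardness for either problem.

For $MQ_\lambda$, matching lower bounds are possible because of the null model. It turns missing links into penalties, so the clique problem can be encoded in the sign of the excess of small modules. Dividing by $l(S)^\lambda$ makes those small modules polynomially more valuable than any coarse partition.

This mechanism does not depend on the exact denominator. When $\gamma=1$, every module evaluated in the proof of Theorem 5 has $l(S)\asymp|S|^2$ and $d(S)\asymp n|S|$. So the lower bounds of Corollary 6 also hold with $l(S)^\lambda$ replaced by $|S|^{2\lambda}$ or $d(S)^{2\lambda}$. Other interpolations between modularity and normalized criteria are still being proposed; see [3].

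Lancichinetti and Fortunato [14] showed that multiresolution modularity can merge some communities while splitting others, so that its optimum is the wrong partition. The limitation proved here is of another kind: even when the optimum is the desired answer, no efficient method is guaranteed to approach its value.

The two tractable regimes are tractable for simple reasons. For $\lambda\le0$, a bipartition is within a logarithmic factor of the optimum. At $\lambda=1/2$, a partition into stars is within a constant factor, whatever communities the network contains. An approximate maximizer of $MQ_{1/2}$ therefore need not reveal those communities.

Our lower bounds are worst-case statements. The hidden modules are faint and are not communities in the weak sense, so the results do not contradict the experiments in [20]. The networks need not be dense, however. At $\lambda=0.05$, Theorem 5 gives polynomial hardness for degrees $\Theta(n^\gamma)$ with any rational $\gamma\in(1/19,1]$.

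## 6 Conclusions

On simple networks without isolated nodes and with maximum degree at most $\sqrt L/4$, we have determined the type of approximability of $MQ_\lambda$ over the whole parameter range of [20], under the stated complexity assumptions. It is polylogarithmic for $\lambda\le0$, polynomial for $0<\lambda<1/2$, and constant only at $\lambda=1/2$. The exponent is exactly $2\lambda(1-2\lambda)$ for $1/4\le\lambda<1/2$. On normalized weighted networks the same exponent is exact for all $0<\lambda<1/2$.

Two questions remain open. For simple networks and $0<\lambda<1/4$, we have only placed the exponent between $\lambda$ and $2\lambda(1-2\lambda)$. Also, Theorem 5 says nothing about networks with degrees at most $n^{\lambda/(1-\lambda)}$.

## Appendix A: the proof of Lemma 4

Let $X$ be a sum of independent $0$–$1$ variables with mean at most $\mu$. Bernstein's inequality gives

$$\Pr\big[|X-\mathbb EX|>\sqrt{2\mu x}+x\big]\le2e^{-x}\qquad(x>0).$$

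Each degree has mean $pn+O(pr+p)$. Take $\mu=2pn$ and $x=2\log n$, and apply a union bound. With probability $1-o(1)$, all degrees satisfy

$$d_v=pn(1+O(\delta)),\qquad\delta=\frac rn+\sqrt{\frac{\log n}{pn}}=o(1).$$

There is then no isolated node, and $D^2/L=(2+o(1))p<1/16$. So the network is admissible. Moreover,

$$\frac{d(S)^2}{2L}=ps^2(1+O(\delta)), \tag{A.1}$$

which gives (4.1).

For a set $S$ of size $s$, we have $2\,\mathbb E\,l(S)=ps^2+pK(S)+O(s)$ and $\mathbb E\,l(S)\le ps^2$. Take $\mu=ps^2$ and $x=3s\log n$. There are at most $n^s$ sets of size $s$, so with probability $1-o(1)$ every set satisfies

$$2l(S)=ps^2+pK(S)+O\big(\sqrt{ps^3\log n}+s\log n\big). \tag{A.2}$$

Subtract (A.1) from (A.2). Since $s\le n$, we have $ps^2\sqrt{\log n/(pn)}\le\sqrt{ps^3\log n}$, and (4.2) follows. □
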